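# ON THE REACH OF OPTIMAL TAXES AND SUBSIDIES: IMPLEMENTABLE OBJECTIVES AND QUOTAS IN JOB MATCHING WITH SUBSTITUTES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A government that cares about who works where can steer a job market with taxes and subsidies. Yokote (2020) identified the optimal ones as the minimizers of a Lagrange function when the goal is a floor and a ceiling on each hospital's size. We determine how far this result extends in markets with quasi-linear utilities, gross substitutes and at least three doctors. We prove two characterizations. (i) A real-valued objective on matchings admits optimal taxes in every such market if and only if it is an additive function plus a function of hospital sizes and employment statuses that satisfies an explicit condition slightly weaker than M-concavity. (ii) A system of headcount quotas admits optimal taxes in every such market, for all attainable floors and ceilings, if and only if its quotas, apart from those on a single doctor, measure net flows across a cross-free family of cuts. For these systems one tax rate per quota suffices. For all others, even match-specific taxes can fail.

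**Keywords:** Job matching, taxation, maximal domain, discrete convex analysis.

**JEL Classification Numbers:** C61, C78, D47, H21.

## 1. INTRODUCTION

Public authorities seldom assign workers to jobs, but they have views on the assignment, and they pursue these views through taxes and subsidies. Here are three goals that may arise in a market for doctors:

- Each hospital, and each region, should employ neither too few nor too many doctors.
- The number of a rural region's doctors who work elsewhere should not greatly exceed the number who come in from elsewhere.
- A given hospital should employ enough members of a designated group.

A policy is *optimal* if the market reaches an equilibrium matching that the government would itself choose, taking into account the transfers it has to pay. Such a matching maximizes the sum of the market surplus and the government's objective. In the job-matching model of Kelso and Crawford (1982) and Kojima et al. (2020), Yokote (2020) treats floors and ceilings on the size of each hospital. He shows that optimal policies exist and that they are the minimizers of a Lagrange function. This paper asks for which goals the same conclusion holds.

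We retain the assumptions of that paper: utilities are quasi-linear, hospitals regard doctors as gross substitutes, and the government knows the valuations. We call a goal *implementable* if an optimal policy exists in every such market. Our characterizations assume that there are at least three doctors.

The first characterization (Theorem 2) concerns an arbitrary real-valued function of the whole matching. No separability, anonymity or concavity is assumed. Implementability forces such a function, up to an additive term, to depend only on the size of each hospital and on which doctors are employed. We find the exact concavity condition on this dependence. It is slightly weaker than M-concavity, so its sufficiency needs an argument beyond the usual intersection theorem.

The second characterization (Theorem 3) concerns an arbitrary system of headcount quotas that is to be implementable for all attainable floors and ceilings. Apart from quotas on a single doctor, every quota must measure the net flow of doctors across a cut of the set of agents, and no two cuts may cross. Yokote's theorem is the case in which each cut is a single hospital. Thus the first goal above is implementable when regions are nested or disjoint, and so is the second. The third, outside degenerate cases, is not.

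The closest characterizations are those of Kojima et al. (2020, 2024). They identify the constraints and the transfer functions that preserve the substitutes condition of a single hospital. The transfer functions are the sums of an additive function and a concave function of the number of hires. Our goals may link all the hospitals, and we ask directly whether an optimal policy exists.

Several papers give sufficient conditions for constraints to be compatible with equilibrium. Ikegami et al. (2022) derive optimal taxes for regional quotas in a large assignment market, Jalota et al. (2022) study firms with additive preferences and hiring quotas, and Gul et al. (2024) accommodate individual and aggregate constraints in pseudomarkets. Much more general goals can be handled if allocations may be random (Echenique et al. 2021), or if competitive equilibrium is replaced by setwise stability with the regulator as a party to every contract (Huang 2026).

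Our necessity arguments follow the tradition of the maximal domain theorem of Gul and Stacchetti (1999). Danilov et al. (2001), Baldwin and Klemperer (2019) and Jagadeesan and Teytelboym (2024) give general criteria for a class of valuations to guarantee equilibrium. Here the class of markets is fixed, and we describe explicitly the government objectives that are compatible with it.

Section 2 collects tools from discrete convex analysis. Section 3 sets out the model and the theorems, and Section 4 discusses their limits. The proofs are in Section 5.

## 2. MATHEMATICAL PRELIMINARY: M-CONCAVE FUNCTIONS

For a finite set $K$, we write $e_k$ for the unit vectors of $\mathbb Z^K$ and $\mathbb 1_A$ for the characteristic vector of $A\subseteq K$, and we put $x(A)=\sum_{k\in A}x_k$. The symbol $[P]$ equals 1 if the statement $P$ holds and 0 otherwise. For a function $f$ with values in $\mathbb R\cup\{-\infty\}$, $\operatorname{dom} f$ is the set on which $f$ is finite. To *restrict* $f$ to a set is to give it the value $-\infty$ outside that set.

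A function $f$ on $\mathbb Z^K$ with $\operatorname{dom}f\ne\emptyset$ is **M-concave** if, whenever $x,y\in\operatorname{dom}f$ and $x_k>y_k$, there is $\ell$ with $x_\ell<y_\ell$ and

$$f(x)+f(y)\le f(x-e_k+e_\ell)+f(y+e_k-e_\ell).\tag{1}$$

A set is **M-convex** if the restriction of the zero function to it is M-concave. A function $f$ is **M$^\natural$-concave** if the function that takes the value $f(x)$ at $(x,-x(K))$, and $-\infty$ at all other points of $\mathbb Z^K\times\mathbb Z$, is M-concave. A function $F:\mathbb Z^K\to\mathbb R$ is **L-convex** if it is submodular and $F(y+\mathbb 1_K)-F(y)$ is constant. A **hierarchy** is a family of sets any two of which are nested or disjoint.

We use the following known results.

**Proposition 1** (Murota 2003).

(a) (Section 6.4) *M-concavity is preserved by the substitution $x\mapsto-x$, by adding a real-valued separable concave function, by restriction to a box that meets the domain, and by adding M-concave functions of disjoint sets of variables.*

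(b) (Section 6.3) *Let $\mathcal K$ be a hierarchy, and let $\chi_A:\mathbb Z\to\mathbb R\cup\{-\infty\}$ be concave for each $A\in\mathcal K$. The restriction of $\sum_{A\in\mathcal K}\chi_A(x(A))$ to a hyperplane $x(K)=n$ is M-concave if its domain is nonempty.*

(c) (Theorem 6.4) *A function $f$ with an M-convex domain is M-concave if and only if*

$$\begin{aligned}f(\beta+e_i+e_j)+f(\beta+e_k+e_\ell)\le\max\{&f(\beta+e_i+e_k)+f(\beta+e_j+e_\ell),\\&f(\beta+e_i+e_\ell)+f(\beta+e_j+e_k)\}\end{aligned}\tag{2}$$

*whenever $\beta\in\mathbb Z^K$, $\{i,j\}\cap\{k,\ell\}=\emptyset$ and the left side is finite.*

(d) (Theorem 8.17) *If $f_1,f_2$ are M-concave and $x^*\in\operatorname{dom}f_1\cap\operatorname{dom}f_2$ maximizes $f_1+f_2$, then for some $y\in\mathbb R^K$ the point $x^*$ maximizes both $f_1(x)+y\cdot x$ and $f_2(x)-y\cdot x$. If $f_1,f_2$ are integer-valued, $y$ can be chosen integral.*

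(e) (Theorem 8.12) *If $f$ is M-concave and integer-valued with a bounded domain, then $y\mapsto\max_x\{f(x)-y\cdot x\}$ is L-convex on $\mathbb Z^K$.*

## 3. IMPLEMENTABLE GOALS IN A JOB-MATCHING MODEL

### 3.1. Markets and Transfers

Fix nonempty finite sets $D$ of **doctors** and $H$ of **hospitals**. Put $n=|D|$ and $\bar H=H\cup\{h_0\}$, where $h_0$ means unemployment. A **matching** is a map $\mu:D\to\bar H$, and $\mu(h)$ denotes the set of doctors at $h$. A vector $c\in\mathbb R^{D\times\bar H}$ defines the **additive function** $c(\mu)=\sum_d c_{d,\mu(d)}$.

A **market** consists of valuations $v_d:\bar H\to\mathbb R$ and revenue functions $v_h:2^D\to\mathbb R$. Each $v_h$ is monotone and satisfies the gross substitutes condition. This condition is equivalent to M$^\natural$-concavity (Fujishige and Yang 2003) and implies submodularity (Gul and Stacchetti 1999). The **surplus** of a matching is

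$$W(\mu)=\sum_{d\in D}v_d(\mu(d))+\sum_{h\in H}v_h(\mu(h)).$$

A **salary system** is a vector $s\in\mathbb R^{D\times H}$, and a **transfer policy** is a vector $\tau\in\mathbb R^{D\times\bar H}$. The government pays $\tau_{dh}$ to hospital $h$ if it hires $d$, and pays $\tau_{dh_0}$ to $d$ if she is unemployed. Negative payments are taxes. Thus doctor $d$ obtains $v_d(h)+s_{dh}$ at $h\in H$ and $v_d(h_0)+\tau_{dh_0}$ at $h_0$. Hospital $h$ obtains

$$\Pi_h(A)=v_h(A)+\sum_{d\in A}(\tau_{dh}-s_{dh})$$

from hiring $A$. Let $V_d(s,\tau)$ and $V_h(s,\tau)$ be the largest payoffs available to $d$ and $h$. The triple $(\mu,s,\tau)$ is an **equilibrium** if every doctor and hospital attains this payoff at $\mu$. No quota is enforced on anyone, so this is the uncompelled competitive equilibrium used by Yokote (2020).

### 3.2. Objectives, Quotas, and Optimal Policies

An **objective** is a function $g$ from matchings to $\mathbb R\cup\{-\infty\}$ with $\operatorname{dom}g\neq\emptyset$. A triple $(\mu,s,\tau)$ is **optimal** for $g$ if it is an equilibrium and $\mu$ maximizes $g(\nu)-\tau(\nu)$ over all matchings $\nu$. In that case we also call the pair $(s,\tau)$ optimal. The objective is **implementable** if every market on $D$ and $H$ has an optimal triple. Its **Lagrange function** in a given market is

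$$F(s,\tau)=\sum_{d\in D}V_d(s,\tau)+\sum_{h\in H}V_h(s,\tau)+\max_\nu\{g(\nu)-\tau(\nu)\}.\tag{3}$$

The next lemma is a standard duality argument, as in Bikhchandani and Mamer (1997).

**Lemma 1.** *The function $F$ attains its minimum, and $\min F\ge\max(W+g)$. An optimal triple exists if and only if equality holds. In that case, $(\mu,s,\tau)$ is optimal if and only if $\mu$ maximizes $W+g$ and $(s,\tau)$ minimizes $F$.*

*Proof.* See Section 5.1. □

A **quota system** is a list of sets $Q_1,\dots,Q_q\subseteq D\times\bar H$. The **headcount** of quota $r$ is

$$N_r(\mu)=|\{d:(d,\mu(d))\in Q_r\}|.$$

Given **bounds** $\underline\delta,\bar\delta\in\mathbb Z^q$, a matching is **feasible** if $\underline\delta_r\le N_r(\mu)\le\bar\delta_r$ for all $r$. The bounds are **attainable** if a feasible matching exists. They then define the **quota objective**, which is 0 on feasible matchings and $-\infty$ elsewhere.

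The natural instrument for a quota system is one rate per quota. A vector $t\in\mathbb R^q$ defines the policy $\tau^t=\sum_rt_r\mathbb 1_{Q_r}$. We call $(s,t)$ an **optimal rate policy** if there is a feasible $\mu$ such that $(\mu,s,\tau^t)$ is an equilibrium and

$$t_r>0\ \Rightarrow\ N_r(\mu)=\underline\delta_r,\qquad t_r<0\ \Rightarrow\ N_r(\mu)=\bar\delta_r.\tag{4}$$

The corresponding Lagrange function is

$$F^Q(s,t)=\sum_{d}V_d(s,\tau^t)+\sum_hV_h(s,\tau^t)+\sum_r\max\{-\underline\delta_rt_r,-\bar\delta_rt_r\}.\tag{5}$$

For the quotas $D\times\{h\}$, $h\in H$, these are the optimality notion and the Lagrange function of Yokote (2020).

**Remark 1.** Yokote minimizes over nonnegative salaries. This restriction has to be dropped. If two doctors strictly prefer the only hospital to unemployment and its ceiling is one, then no feasible equilibrium under a rate policy has nonnegative salaries. ■

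### 3.3. Main Theorems on Implementability

Let $E=D\cup H$. The **profile** $\xi(\mu)\in\mathbb Z^E$ of a matching is given by

$$\xi_h(\mu)=|\mu(h)|,\qquad \xi_d(\mu)=[\mu(d)=h_0].$$

The set of profiles is $\Xi=\{\eta\in\mathbb Z_+^E:\eta(E)=n,\ \eta_d\le1\text{ for all }d\in D\}$. We consider objectives of the form

$$g(\mu)=\varphi(\mu)+\psi(\xi(\mu)),\qquad\varphi\text{ additive}.\tag{6}$$

For $p\in\mathbb R^E$, let $\hat p$ be the policy with $\hat p_{dh}=p_h$ and $\hat p_{dh_0}=p_d$. Then $\hat p(\mu)=p\cdot\xi(\mu)$.

We begin with a sufficient condition. Like Yokote's saddle-point theorem, it is an application of Proposition 1(d).

**Theorem 1 (M-Concave Objectives).** *Let $g$ have the form (6), where $\psi$ is M-concave and $\operatorname{dom}\psi\subseteq\Xi$. Then every market has an optimal triple with $\tau=\varphi+\hat p$ for some $p\in\mathbb R^E$. If the market, the coefficients of $\varphi$, and $\psi$ are integer-valued, then $s$ and $p$ can be chosen integral, and $(s,p)\mapsto F(s,\varphi+\hat p)$ is L-convex on the integer vectors.*

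*Proof.* See Section 5.2. □

The exact condition is slightly weaker. For $m\in H$, put $\Xi^m=\{\eta\in\Xi:\eta_m\ge1\}$. We call $\psi:\Xi\to\mathbb R$ **admissible** if the following hold for every $m\in H$.

**(A1)** The restriction $\psi^m$ of $\psi$ to $\Xi^m$ is M-concave.

**(A2)** For all $\beta\in\mathbb Z^E_+$ and $i,j\in E\setminus\{m\}$ with $\beta+e_i+e_j\in\Xi$,

$$\psi(\beta+2e_m)+\psi(\beta+e_i+e_j)\le\psi(\beta+e_m+e_i)+\psi(\beta+e_m+e_j).\tag{7}$$

**Theorem 2 (Characterization of Implementable Objectives).** *Let $n\ge3$, and let $g$ be any real-valued function on the set of all matchings. The following are equivalent:*

*(i) $g$ is implementable.*

*(ii) In every market, the optimal pairs $(s,\tau)$ are exactly the minimizers of $F$.*

*(iii) $g$ has the form (6) with $\psi$ admissible.*

*Proof.* See Sections 5.3 and 5.4. □

Every M-concave function on $\Xi$ is admissible. By Proposition 1(c), condition (A1) for all $m$ amounts to (2) for all $\beta$ with $\beta(H)\ge1$. The two notions can therefore differ only in comparisons among matchings that employ at most two doctors. The next example shows that they do differ.

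**Example 1.** Let $n\ge3$, let $H$ contain hospitals $1,2,3$, and put

$$\psi(\eta)=-\sum_{h\in H}\eta_h^2-\eta(H)^2+[\eta(H)=\eta_1=1].$$

The last term vanishes on $\Xi^m$ for $m\ne1$. On $\Xi^1$ it equals $[\eta(H)=1]$, and $-y^2+[y=1]$ is concave on the positive integers. So (A1) follows from Proposition 1(b). Without the last term, (7) holds with slack at least 2, and that term adds at most 1 to the left side. So (A2) holds too.

Now let $\beta=\mathbb 1_{D\setminus\{d,d'\}}$ for two doctors $d,d'$, and take $(i,j,k,\ell)=(d,1,2,3)$. The left side of (2) is $-7$ and the right side is $-8$. Hence $\psi$ is not M-concave. ■

We turn to quotas. A quota is **individual** if its headcount depends on the assignment of at most one doctor. It is a **cut quota**, with **cut** $S\subseteq E$, if its headcount differs from $\xi(\mu)(S)$ by a constant. For $S=T\cup R$ with $T\subseteq D$ and $R\subseteq H$,

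$$\xi(\mu)(S)=|T|+|\{d\notin T:\mu(d)\in R\}|-|\{d\in T:\mu(d)\in H\setminus R\}|.$$

If $T$ is the set of residents of region $R$, a cut quota thus bounds the net inflow into the region. The case $T=\emptyset$ is a regional quota. The case $R=\emptyset$ bounds the market-wide employment of a group.

Two sets $S,S'\subseteq E$ **cross** if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $E\setminus(S\cup S')$ are all nonempty.

**Theorem 3 (Characterization of Implementable Quota Systems).** *Let $n\ge3$. For any quota system, the following are equivalent:*

*(i) For all attainable bounds, the quota objective is implementable.*

*(ii) For all attainable bounds, every market has an optimal rate policy.*

*(iii) Every quota that is not individual is a cut quota, and no two of the cuts of these quotas cross.*

*When these conditions hold, for any attainable bounds and any market the optimal rate policies are exactly the minimizers of $F^Q$. If the market is integer-valued, one of them is integral.*

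*Proof.* See Section 5.5. □

For instance, suppose that $2\le|T|<n$ and $\emptyset\ne R\subsetneq H$. The single quota $T\times R$ is then neither individual nor a cut quota, because its headcount can change when two employed doctors trade places. Quotas on two regions that overlap without being nested also fail (iii). In both cases there are attainable bounds and a market for which no transfer policy is optimal, however finely it distinguishes among matches.

## 4. CONCLUDING REMARKS

The markets that witness non-implementability in Theorems 2 and 3 are simple. At most two hospitals have a nonzero revenue function, and each of these wants one doctor out of a given pair. The markets are integer-valued when the finite values of the objective are integers. The necessity statements therefore hold in Yokote's integer model as well.

We have not classified a single hard constraint with fixed bounds. Theorem 2 assumes finite values, and Theorem 3 lets the bounds vary. Some such richness is needed for our conclusions: Case 1 in Section 5.4.2 shows that an objective is implementable, whatever its form, if it rules out every matching in which a hospital has two or more doctors. A description of all implementable objectives that take the value $-\infty$ is left open.

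## 5. THE APPENDICES

### 5.1. Proof of Lemma 1

Salaries cancel, so the payoffs of the doctors and hospitals at a matching $\mu$ add up to $W(\mu)+\tau(\mu)$. Evaluating each maximum in (3) at $\mu$ gives $F(s,\tau)\ge W(\mu)+g(\mu)$. Equality holds exactly when $\mu$ attains every one of these maxima, that is, when $(\mu,s,\tau)$ is optimal. The function $F$ is the maximum of finitely many affine functions and is bounded below, so it attains its minimum. All the assertions follow. □

### 5.2. Proof of Theorem 1

We record two facts about incidence.

**(I1)** Suppose that $(\mu,s,\tau)$ is an equilibrium after each $v_d(a)$ is replaced by $v_d(a)+\varphi_{da}$. Add $\varphi_{da}$ to each $\tau_{da}$ and $\varphi_{dh}$ to each $s_{dh}$. The result is an equilibrium of the original market, since all payoff functions are the same.

**(I2)** Suppose that $(\mu,s,\tau)$ is an equilibrium and that $\tau'(\nu)-\tau(\nu)$ does not depend on $\nu$. Then $\gamma_d=\tau'_{da}-\tau_{da}$ does not depend on $a$. The triple $(\mu,s',\tau')$ with $s'_{dh}=s_{dh}+\gamma_d$ is therefore an equilibrium.

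**Claim 1.** *Let $\psi$ be M-concave on $\mathbb Z^E$ with $\operatorname{dom}\psi\cap\Xi\ne\emptyset$, and let $\mu$ maximize $W+\psi\circ\xi$. There are $s$ and $p$ such that $(\mu,s,\hat p)$ is an equilibrium and $\xi(\mu)$ maximizes $\psi(\eta)-p\cdot\eta$ over $\mathbb Z^E$. They can be chosen integral if the market and $\psi$ are integer-valued.*

*Proof.* Let $x^\nu\in\{0,1\}^{D\times\bar H}$ be the incidence vector of a matching $\nu$. We define two functions of $(x,\zeta)\in\mathbb Z^{D\times\bar H}\times\mathbb Z^E$. Put

$$f_1(x,\zeta)=\sum_dv_d(\nu(d))+\psi(-\zeta)$$

if $x=x^\nu$ for a matching $\nu$. Put

$$f_2(x,\zeta)=\sum_hv_h(\{d:x_{dh}=1\})$$

if $x$ is a 0–1 vector, $\zeta_h=-\sum_dx_{dh}$ for all $h\in H$, and $\zeta_d=-x_{dh_0}$ for all $d\in D$. Both functions equal $-\infty$ elsewhere.

The function $f_1$ is a sum of M-concave functions of the disjoint blocks $(x_{da})_{a\in\bar H}$ and $\zeta$. The function $f_2$ is a sum of M-concave functions of the disjoint blocks $((x_{dh})_{d\in D},\zeta_h)$ and $(x_{dh_0},\zeta_d)$. So both are M-concave. Their sum can be finite only at the points $(x^\nu,-\xi(\nu))$, where it equals $W(\nu)+\psi(\xi(\nu))$.

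By Proposition 1(d), there is $(\pi,p)$, integral if the data are, such that $(x^\mu,-\xi(\mu))$ maximizes both $f_1+\pi\cdot x+p\cdot\zeta$ and $f_2-\pi\cdot x-p\cdot\zeta$. Block by block, this says:

- $\mu(d)$ maximizes $v_d(a)+\pi_{da}$ over $a\in\bar H$;
- $\xi(\mu)$ maximizes $\psi(\eta)-p\cdot\eta$;
- $\mu(h)$ maximizes $v_h(A)+\sum_{d\in A}(p_h-\pi_{dh})$;
- $p_d\ge\pi_{dh_0}$ if $d$ is unemployed, and $p_d\le\pi_{dh_0}$ otherwise.

By the last item, the first remains true when $\pi_{dh_0}$ is replaced by $p_d$. Take $s_{dh}=\pi_{dh}$. □

Apply Claim 1 to the market with valuations $v_d(a)+\varphi_{da}$, and then apply (I1). This gives an equilibrium with $\tau=\varphi+\hat p$. It is optimal because $g(\nu)-\tau(\nu)=\psi(\xi(\nu))-p\cdot\xi(\nu)$.

For integer data, each term of $F(s,\varphi+\hat p)$ has the form in Proposition 1(e). The variables are $((s_{dh})_h,p_d)$ for doctor $d$, $((s_{dh})_d,p_h)$ for hospital $h$, and $p$ for the last term. Each term is therefore L-convex, and so is their sum. □

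### 5.3. Necessary Conditions for Implementability

Choose two or three distinct doctors $d_1,d_2,d_3$, and fix the assignment of all the others. We write $(a_1,a_2)$ or $(a_1,a_2,a_3)$ for the matching that sends the chosen doctors to these options.

**Claim 2.** *Let $g$ be implementable, possibly with the value $-\infty$. For $m\in H$, $i,j,k\in\bar H\setminus\{m\}$ and $b\in H\setminus\{m\}$,*

$$g(m,m)+g(i,j)\le g(m,j)+g(i,m),\tag{8}$$

$$g(m,m,k)+g(i,j,m)\le\max\{g(m,j,k)+g(i,m,m),\ g(m,j,m)+g(i,m,k)\},\tag{9}$$

$$g(m,b,m)+g(b,m,k)=g(m,b,k)+g(b,m,m).\tag{10}$$

Inequalities (8) and (9) are the local conditions for gross substitutes of Reijnierse et al. (2002), applied to the doctors placed at $m$. They do not involve $b$ and hold also when $|H|=1$. Equation (10) comes from the interaction of two hospitals.

*Proof.* Interchanging $d_1$ and $d_2$ interchanges the two sides of (10). So it suffices to prove "$\le$" in all three statements. In each case, let $\nu,\nu'$ be the two matchings on the left, and let $\mathcal T$ be the set of matchings on the right.

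*Step 1: a description of $\mathcal T$.* For (8) and (9), put $P_m=\{d_1,d_2\}$. For (10), put $P_b=\{d_1,d_2\}$ and $P_m=\{d_1,d_3\}$. Put $P_a=\emptyset$ for every other $a\in\bar H$, and let $\kappa\in\{1,2\}$ be the number of nonempty pairs. Define

$$\Delta(\mu)=|\{d:\mu(d)\notin\{\nu(d),\nu'(d)\}\}|+|\{h:P_h\ne\emptyset,\ |\mu(h)\cap P_h|\ne1\}|.$$

Inspection of the three cases shows that:

- $\mathcal T=\{\mu:\Delta(\mu)=0\}$;
- $|\nu(h)\cap P_h|+|\nu'(h)\cap P_h|=2$ whenever $P_h\ne\emptyset$;
- in each sum on the right, the incidence vectors of the two matchings add up to $x^\nu+x^{\nu'}$.

*Step 2: an additive correction.* Suppose that the inequality fails. Then $g(\nu)$ and $g(\nu')$ are finite. We claim that some additive $c$ satisfies

$$2(g+c)(\mu)<(g+c)(\nu)+(g+c)(\nu')\quad\text{for all }\mu\in\mathcal T.\tag{11}$$

Replace any values $-\infty$ on $\mathcal T$ by an integer so low that the inequality still fails. Call the result $\tilde g\ge g$. By the third item above, the inequality also fails for $\tilde g+c$, whatever $c$ is.

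For (8) and (10), choose $c_{d_1m}$ so that $\tilde g+c$ is constant on the two elements of $\mathcal T$. For (9), $\mathcal T$ is a square with coordinates $[\mu(d_1)=m]$ and $[\mu(d_3)=m]$, and the two sums on the right are taken over its diagonals. Choose $c_{d_1m}$ and $c_{d_3m}$ so that $\tilde g+c$ takes one value at both ends of a diagonal with the larger sum and at a third vertex. Its value at the fourth vertex is then no greater.

Let all other entries of $c$ be zero. In every case the right side, evaluated for $\tilde g+c$, equals $2\max_{\mathcal T}(\tilde g+c)$. This proves (11).

*Step 3: the market.* For a positive integer $M$, put

$$v_d(a)=c_{da}-M[a\notin\{\nu(d),\nu'(d)\}]-M[d\in P_a],\qquad v_h(A)=2M\min\{1,|A\cap P_h|\}.$$

Each $v_h$ is a monotone unit-demand function, so this is a market. The expression $2\min\{1,y\}-y$ equals 1 for $y=1$ and 0 for $y=0,2$. Therefore

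$$W(\mu)=c(\mu)+\kappa M-M\Delta(\mu).$$

For each $h$, choose sets $A_h,A'_h$ with $\mathbb 1_{A_h}+\mathbb 1_{A'_h}=\mathbb 1_{\nu(h)}+\mathbb 1_{\nu'(h)}$, each containing exactly one member of $P_h$ if $P_h\neq\emptyset$. This is possible by the second item of Step 1: either take $\nu(h)$ and $\nu'(h)$ themselves, or move one member of $P_h$ from one to the other.

Fix any $(s,\tau)$. Bound each term of (3) from below by an average. Use the options $\nu(d),\nu'(d)$ for doctor $d$, the sets $A_h,A'_h$ for hospital $h$, and the matchings $\nu,\nu'$ for the last term. All salaries and transfers cancel. The doctors' valuations contribute $\tfrac12(c(\nu)+c(\nu'))-\kappa M$, and the revenues contribute $2\kappa M$. Hence

$$F(s,\tau)\ge\kappa M+\tfrac12\big((g+c)(\nu)+(g+c)(\nu')\big).$$

By (11), the right side exceeds $W(\mu)+g(\mu)$ for every $\mu\in\mathcal T$. For large $M$ it does so for every $\mu\notin\mathcal T$ as well, because then $\Delta(\mu)\ge1$. By Lemma 1 this market has no optimal triple, a contradiction. □

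### 5.4. Proof of Theorem 2

Lemma 1 gives the equivalence of (i) and (ii).

#### 5.4.1. Proof of (i) ⇒ (iii)

*Step 1: $g$ has the form (6).* For distinct doctors $d_1,d_2$ and hospitals $a,b\in H$, consider the difference $g(a,b)-g(b,a)$. It is zero if $a=b$. If $a\ne b$, equation (10) with $m=a$ says that it is unchanged when any third doctor moves between $a$ and any other option. Moving the other doctors one at a time, we see that it does not depend on their assignment at all.

Denote this difference by $\sigma^{ab}_{d_1d_2}$, and put $\sigma^{ab}_{dd}=0$. It changes sign when the two doctors, or the two hospitals, are interchanged.

Take three distinct doctors, abbreviated $1,2,3$. Summing the differences along $(a,b,b)$, $(b,a,b)$, $(b,b,a)$ gives

$$\sigma_{12}^{ab}+\sigma_{23}^{ab}=\sigma_{13}^{ab}.$$

For $a,b,h\in H$, summing along $(a,b,h)$, $(b,a,h)$, $(b,h,a)$, $(h,b,a)$ gives $\sigma_{12}^{ab}+\sigma_{23}^{ah}+\sigma_{12}^{bh}=\sigma_{13}^{ah}$. Together with the previous identity, this yields

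$$\sigma_{12}^{ab}+\sigma_{12}^{bh}=\sigma_{12}^{ah}.$$

Since $n\ge3$, this holds for every pair of doctors. Both displayed identities are trivial when doctors coincide.

Fix $d^*\in D$ and $a^*\in H$. Put $\varphi_{da}=\sigma_{dd^*}^{aa^*}$ for $a\in H$, and $\varphi_{dh_0}=0$. The two identities give

$$\sigma_{dd'}^{ab}=\varphi_{da}+\varphi_{d'b}-\varphi_{db}-\varphi_{d'a}.$$

Thus $g-\varphi$ is unchanged when two employed doctors trade places. Any two matchings with the same profile are connected by such trades. Hence $g-\varphi=\psi\circ\xi$ for some $\psi:\Xi\to\mathbb R$. Additive terms cancel in (8) and (9), so these inequalities hold for $\psi\circ\xi$.

*Step 2: inequalities for $\psi$.* Let $\beta\in\mathbb Z_+^E$ satisfy $\beta(E)=n-2$ and $\beta_d\le1$ for all $d\in D$. Put $E_\beta=H\cup\{d:\beta_d=0\}$. This set contains exactly $\beta(H)+2$ doctors. For $i,j\in E_\beta$ that are not the same doctor, write $u(i,j)=\psi(\beta+e_i+e_j)$. Below, to send a doctor $d$ "to $d$" means to leave her unemployed.

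Let $m\in H$, and let $i,j\in E_\beta\setminus\{m\}$ not be the same doctor. Choose distinct doctors $d_1,d_2\in E_\beta$, with $d_1=i$ if $i$ is a doctor and $d_2=j$ if $j$ is a doctor. Assign the other doctors so that they contribute $\beta$ to the profile. Then (8) becomes (7), which proves (A2).

Suppose in addition that $\beta_m\ge1$, so that $E_\beta$ contains at least three doctors. Let $i,j,k\in E_\beta\setminus\{m\}$, with no doctor repeated. Choose $d_1,d_2,d_3$ in the same way, and let the others contribute $\beta-e_m$. Then (9) becomes

$$u(m,k)+u(i,j)\le\max\{u(j,k)+u(i,m),\ u(j,m)+u(i,k)\}.$$

In terms of $w(i,j)=u(i,j)-u(i,m)-u(j,m)$, this reads

$$w(i,j)\le\max\{w(i,k),w(j,k)\}.\tag{12}$$

Note that $w(m,\cdot)$ is the constant $-u(m,m)$. So (12) also holds if $i=m$ or $j=m$, and by (A2) it holds if $k=m$. It thus holds for all $i,j,k\in E_\beta$ with no doctor repeated.

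*Step 3: (A1).* We use the passage from a three-point to a four-point inequality that is familiar from tree metrics (see Hirai and Murota 2004). The set $\Xi^m$ is M-convex by Proposition 1(b), so it suffices to check (2) for $\psi^m$.

Let $\beta+e_i+e_j$ and $\beta+e_k+e_\ell$ lie in $\Xi^m$, with $\{i,j\}\cap\{k,\ell\}=\emptyset$. Then $\beta$ is their coordinatewise minimum. Hence $\beta\ge0$, $\beta_m\ge1$, and $i,j,k,\ell$ lie in $E_\beta$ with no doctor repeated. In particular, all six vectors in (2) lie in $\Xi^m$. The terms $u(\cdot,m)$ cancel, so (2) is equivalent to

$$w(i,j)+w(k,\ell)\le\max\{w(i,k)+w(j,\ell),\ w(i,\ell)+w(j,k)\}.$$

By symmetry, assume $w(i,j)\ge w(k,\ell)$. Consider the $2\times2$ array of values of $w$ with rows $i,j$ and columns $k,\ell$. By (12), each column has an entry at least $w(i,j)$, and each row has an entry at least $w(k,\ell)$.

Select an entry at least $w(i,j)$ in each column. If the two lie in different rows, their sum is at least $2w(i,j)$, and we are done. Otherwise they fill one row. In that case take an entry at least $w(k,\ell)$ in the other row, together with the selected entry in the opposite column. □

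#### 5.4.2. Proof of (iii) ⇒ (i)

For $\varepsilon>0$, the function $\psi(\eta)-\varepsilon\sum_{h\in H}\eta_h^2$ satisfies (A1) by Proposition 1(a), and it satisfies (7) with slack at least $2\varepsilon$. In a fixed market, this perturbation changes each of $\min F$ and $\max(W+g)$ by at most $\varepsilon n^2$. If these two numbers are equal for every $\varepsilon>0$, they are equal for $\varepsilon=0$. By Lemma 1, we may therefore assume that (7) is always strict.

**Claim 3.** *Let $c$ be additive, and let $\mathcal C$ be the set of maximizers of $c+\psi\circ\xi$. If $|\mu(m)|\ge2$ for some $\mu\in\mathcal C$ and $m\in H$, then $\nu(m)\ne\emptyset$ for all $\nu\in\mathcal C$.*

*Proof.* Apply Claim 1 to $\psi^m$ and $\mu$, in the market with $v_d(a)=c_{da}$ and zero revenues. We obtain an equilibrium $(\mu,s,\hat p)$. Summing payoffs shows that $\mu$ maximizes $c(\nu)+p\cdot\xi(\nu)$ over all matchings. Moreover, $\alpha=\xi(\mu)$ maximizes $\psi'(\eta)=\psi(\eta)-p\cdot\eta$ over $\Xi^m$. It now suffices to show that $\psi'(\eta)<\psi'(\alpha)$ for every $\eta\in\Xi$ with $\eta_m=0$.

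Choose $j$ with $\eta_j\ge1$. Both $\alpha$ and $\eta-e_j+e_m$ lie in $\Xi^m$, and $\alpha$ has the larger $m$-th coordinate. Apply (1) to the restriction of $\psi'$ to $\Xi^m$. We obtain $k\ne m$ such that $\beta=\eta-e_j-e_k\ge0$, $\alpha-e_m+e_k\in\Xi^m$, and

$$\psi'(\alpha)+\psi'(\beta+e_m+e_k)\le\psi'(\alpha-e_m+e_k)+\psi'(\beta+2e_m).$$

The maximality of $\alpha$ gives $\psi'(\beta+e_m+e_k)\le\psi'(\beta+2e_m)$. The strict form of (7), in which linear terms cancel, then gives

$$\psi'(\eta)<\psi'(\beta+e_m+e_j)+\psi'(\beta+e_m+e_k)-\psi'(\beta+2e_m)\le\psi'(\beta+e_m+e_j)\le\psi'(\alpha).\qquad\square$$

Fix a market and a minimizer $(s,\tau)$ of $F$. Let $\mathcal C$ be the set of maximizers of $g-\tau=(\varphi-\tau)+\psi\circ\xi$. We distinguish two cases.

*Case 1: $|\mu(h)|\le1$ for all $\mu\in\mathcal C$ and $h\in H$.* Each term of (3) is a maximum of affine functions, so its subdifferential is the convex hull of the gradients of those that attain the maximum. Since $0\in\partial F(s,\tau)$, there are a lottery $\lambda$ on $\mathcal C$, a lottery on each doctor's best options, and a lottery on each hospital's best sets, whose expected gradients add up to zero.

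Let $x_{da}$ be the probability under $\lambda$ that $d$ is assigned to $a$. The $\tau$- and $s$-coordinates of the gradient equation say that hospital $h$ hires $d$ with probability $x_{dh}$, and that doctor $d$ chooses $a$ with probability $x_{da}$.

Submodularity gives

$$\Pi_h(A)\le\Pi_h(\emptyset)+\sum_{d\in A}\big(\Pi_h(\{d\})-\Pi_h(\emptyset)\big),$$

with equality if $|A|\le1$. Taking expectations, first under the hospital's lottery and then under $\lambda$, we obtain

$$V_h(s,\tau)\le\Pi_h(\emptyset)+\sum_dx_{dh}\big(\Pi_h(\{d\})-\Pi_h(\emptyset)\big)=\sum_{\mu}\lambda(\mu)\Pi_h(\mu(h)).$$

So every $\mu$ in the support of $\lambda$ gives each hospital its largest payoff. It does the same for each doctor, because $x_{d,\mu(d)}>0$. As $\mu\in\mathcal C$, the triple $(\mu,s,\tau)$ is optimal.

*Case 2: $|\mu(m)|\ge2$ for some $\mu\in\mathcal C$ and $m\in H$.* Put $g^m=\varphi+\psi^m\circ\xi$, and let $F^m$ be its Lagrange function. By Claim 3, $\mathcal C\subseteq\operatorname{dom}g^m$. For $\tau'$ near $\tau$, every maximizer of $g-\tau'$ lies in $\mathcal C$, so $F^m=F$ near $(s,\tau)$. Thus $(s,\tau)$ is a local minimizer, and hence a global minimizer, of the convex function $F^m$.

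By (A1) and Theorem 1, $g^m$ is implementable. Therefore

$$\min F=\min F^m=\max(W+g^m)\le\max(W+g),$$

and Lemma 1 provides an optimal triple. □

### 5.5. Proof of Theorem 3

Condition (4) implies that $\mu$ minimizes $\tau^t(\nu)=\sum_rt_rN_r(\nu)$ over the feasible matchings. Hence (ii) implies (i).

#### 5.5.1. Proof of (i) ⇒ (iii)

To *pin* some headcounts at a matching means to set their floors and ceilings equal to their values at that matching, and to give all other quotas the bounds $0$ and $n$. Such bounds are attainable, so their quota objective satisfies Claim 2.

*Step 1: a single quota.* Let $Q_r$ be a quota that is not individual, and put $B_d=\{a:(d,a)\in Q_r\}$. Call $d$ *active* if $\emptyset\ne B_d\ne\bar H$. There are at least two active doctors.

Suppose that $d_1,d_2$ are active and that some $m\in H$ lies in $B_{d_1}\setminus B_{d_2}$. Choose $i\notin B_{d_1}$ and $j\in B_{d_2}$; both differ from $m$. At $(m,m)$, $(i,j)$, $(m,j)$, $(i,m)$, these two doctors contribute $1,1,2,0$ to $N_r$. Pinning $N_r$ at $(m,m)$ violates (8). Hence $R=B_d\cap H$ is the same for all active $d$.

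In each of the following cases, $Q_r$ is a cut quota:

- If all doctors are active, take $S=R\cup\{d:h_0\in B_d\}$.
- If $R=\emptyset$, let $S$ be the set of active doctors.
- If $R=H$, let $S$ consist of $H$ and the inactive doctors.

In the remaining case there are $m\in R$, $b\in H\setminus R$, active doctors $d_1,d_3$ and an inactive doctor $d_2$. Take $k=b$ in (10). The doctors $d_1,d_3$ contribute 2 and 0 at the two matchings on the left, and 1 at each matching on the right. Pinning $N_r$ at a matching on the right violates (10). So this case does not occur.

*Step 2: two quotas.* Suppose that two cuts $S,S'$ cross. They divide $E$ into four nonempty parts. Take any $m\in H$. Let $k$ differ from $m$ in its membership of both $S$ and $S'$, and take $i$ and $j$ from the two remaining parts, one from each.

Each of $S,S'$ contains exactly one of $m,k$ and exactly one of $i,j$. In contrast, a pair formed from one of $i,j$ and one of $m,k$ has zero or two members in $S$ or in $S'$.

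Choose distinct doctors $d_1,d_2,d_3$ that equal $i,j,k$, respectively, whenever the latter are doctors. Read "to $d$" as in Section 5.4.1, and fix the other doctors arbitrarily. For a common vector $\beta$, the matchings on the left of (9) have profiles $\beta+e_m+e_k$ and $\beta+e_i+e_j$. Those on the right have profiles $\beta+e_a+e_{a'}$ with $a\in\{i,j\}$ and $a'\in\{m,k\}$.

Pin the two headcounts at a matching on the left. Then both matchings on the left are feasible and none on the right is. This violates (9). □

#### 5.5.2. Proof of (iii) ⇒ (ii)

Fix attainable bounds, a market, and an integer $M>\max W-\min W$.

*Step 1: individual quotas.* The headcount of an individual quota takes one value or two consecutive values. If all of them respect the bounds, put $t_r=0$. Otherwise exactly one does. If it is the larger value, it equals $\underline\delta_r$, and we put $t_r=M$. If it is the smaller, it equals $\bar\delta_r$, and we put $t_r=-M$. Every feasible matching then satisfies (4) for these quotas.

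Let $\varphi=\sum t_r\mathbb 1_{Q_r}$, where the sum is over the individual quotas. Up to a constant, $\varphi(\nu)$ equals $-M$ times the number of individual quotas that $\nu$ violates.

*Step 2: the other quotas.* Write $N_r(\nu)=\xi(\nu)(S_r)+z_r$ with $z_r\in\mathbb Z$, and consider the polyhedron

$$C=\{\eta\in\mathbb R^E:\eta(E)=n,\ \underline\delta_r\le\eta(S_r)+z_r\le\bar\delta_r\text{ for all non-individual }r\}.$$

Fix an element of $E$. Using $\eta(E)=n$, rewrite each constraint whose cut contains this element as a constraint on the complementary set. Since no two cuts cross, the resulting sets form a hierarchy. By Proposition 1(b), the restriction $\psi$ of the zero function to $C\cap\mathbb Z^E$ is M-concave. The rewritten constraint matrix is also totally unimodular, being the incidence matrix of a hierarchy.

Let $\mu$ maximize $W+\varphi+\psi\circ\xi$. Since a feasible matching exists, the choice of $M$ makes $\mu$ feasible. By Claim 1 and (I1), there is an equilibrium $(\mu,s,\varphi+\hat p)$ such that $\xi(\mu)$ minimizes $p\cdot\eta$ over $C\cap\mathbb Z^E$.

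A linear program with a totally unimodular matrix and a finite optimum has an integral optimal solution if its right side is integral. It has an integral optimal dual solution if its objective vector is integral (Schrijver 1986, Chapter 19). Moreover, $C$ is the convex hull of its integer points, so $\xi(\mu)$ minimizes $p\cdot\eta$ over $C$.

Take an optimal dual solution, and substitute $\mathbb 1_{E\setminus S_r}=\mathbb 1_E-\mathbb 1_{S_r}$ for the complemented cuts. This gives

$$p=t_0\mathbb 1_E+\sum_{r\text{ non-individual}}t_r\mathbb 1_{S_r},$$

where the rates $t_r$ satisfy (4) by complementary slackness, and are integers if $p$ is integral.

The difference $\tau^t(\nu)-(\varphi+\hat p)(\nu)$ does not depend on $\nu$. By (I2), there is $s'$ such that $(\mu,s',\tau^t)$ is an equilibrium. So $(s',t)$ is an optimal rate policy. If the market is integer-valued, every vector in this construction can be taken integral. □

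#### 5.5.3. The minimizers of $F^Q$

For any $(s,t)$ and any feasible $\nu$,

$$F^Q(s,t)\ge W(\nu)+\sum_r\Big(t_rN_r(\nu)+\max\{-\underline\delta_rt_r,-\bar\delta_rt_r\}\Big)\ge W(\nu).$$

The first inequality is tight exactly when $(\nu,s,\tau^t)$ is an equilibrium. The second is tight exactly when $\nu$ and $t$ satisfy (4). Hence every optimal rate policy minimizes $F^Q$.

For the matching $\mu$ of Section 5.5.2, we obtain $\min F^Q=W(\mu)$. Every minimizer therefore makes both inequalities tight at $\mu$, and so it is an optimal rate policy. □

## References

Baldwin, E., Klemperer, P., 2019. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87, 867–932.

Bikhchandani, S., Mamer, J.W., 1997. Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory* 74, 385–413.

Danilov, V., Koshevoy, G., Murota, K., 2001. Discrete convexity and equilibria in economies with indivisible goods and money. *Mathematical Social Sciences* 41, 251–273.

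Echenique, F., Miralles, A., Zhang, J., 2021. Constrained pseudo-market equilibrium. *American Economic Review* 111, 3699–3732.

Fujishige, S., Yang, Z., 2003. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28, 463–469.

Gul, F., Pesendorfer, W., Zhang, M., 2024. Efficient allocation of indivisible goods in pseudomarkets with constraints. *Journal of Political Economy* 132, 3708–3736.

Gul, F., Stacchetti, E., 1999. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* 87, 95–124.

Hirai, H., Murota, K., 2004. M-convex functions and tree metrics. *Japan Journal of Industrial and Applied Mathematics* 21, 391–403.

Huang, C., 2026. Stable matching under regulation. arXiv:2610.34412.

Ikegami, K., Iwasaki, A., Matsushita, A., Okumura, K., 2022. Evaluating the efficiency of regulation in matching markets with distributional disparities. arXiv:2205.14387.

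Jagadeesan, R., Teytelboym, A., 2024. The economics of equilibrium with indivisible goods. arXiv:2412.07946.

Jalota, D., Ostrovsky, M., Pavone, M., 2022. Matching with transfers under distributional constraints. arXiv:2202.05232.

Kelso, A.S., Crawford, V.P., 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1483–1504.

Kojima, F., Sun, N., Yu, N.N., 2020. Job matching under constraints. *American Economic Review* 110, 2935–2947.

Kojima, F., Sun, N., Yu, N.N., 2024. Job matching with subsidy and taxation. *Review of Economic Studies* 91, 372–402.

Murota, K., 2003. *Discrete Convex Analysis*. Society for Industrial and Applied Mathematics.

Reijnierse, H., van Gellekom, A., Potters, J.A.M., 2002. Verifying gross substitutability. *Economic Theory* 20, 767–776.

Schrijver, A., 1986. *Theory of Linear and Integer Programming*. Wiley.

Yokote, K., 2020. On optimal taxes and subsidies: A discrete saddle-point theorem with application to job matching under constraints. *Journal of Mechanism and Institution Design* 5, 37–77.
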